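# When Shrinkage Is Guaranteed to Pay: Dominance and Utility Guarantees for Portfolio Selection under Normal Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether shrinking the sample covariance matrix is certain to help a mean-variance investor who observes $T$ i.i.d. normal returns on $N\ge2$ assets. For $T\ge N+2$, consider any nonzero rule with finite expected utility that levers the sample tangency portfolio by a function of its sample Sharpe ratio. We prove that some bona fide nonlinear shrinkage estimator has strictly higher expected out-of-sample utility for every mean and every covariance matrix. This proof is nonconstructive. We then find how much utility can be guaranteed across all beliefs with a given average squared Sharpe ratio. As $N/T\to c\in(0,1]$, the best guarantee is a fraction $1-c$ of the known-covariance benchmark. The fraction rises to $1-c+c^2/3$ if high-variance principal components are believed to earn at least their share of the squared Sharpe ratio. For $c>1$, it rises from zero to $1/(3c)$. An explicit tuning-free estimator attains the higher guarantee asymptotically, under a fourth-moment bound on the Sharpe ratio.

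*Keywords:* admissibility, estimation risk, minimax portfolio, nonlinear shrinkage, out-of-sample utility.

*JEL Classification:* G11, C13, C44.

## 1 Introduction

An investor who must estimate the moments of returns has two standard defenses against estimation error. One is to keep the sample tangency portfolio and hold less of it, as in the two-fund rule of Kan and Zhou (2007). The other is to change the portfolio by shrinking the sample eigenvalues, following the advice of Ledoit and Wolf (2004) that the sample covariance matrix should never enter a portfolio optimizer. Lassance, Vanderveken, and Vrins (2025), henceforth LVV, unite the two by choosing the shrinkage to maximize expected out-of-sample utility (EU).

LVV find that optimal nonlinear shrinkage is at least as good as optimal rescaling. This conclusion has two limitations. It treats the shrunk matrix as if it were distributed like a sample covariance matrix, and its intensities depend on the unknown Sharpe ratios of all principal components (PCs). To implement the method, LVV assume that these Sharpe ratios decline with the variance of the PC, an economic restriction due to Kozak et al. (2020). Two questions remain. Can a feasible shrinkage estimator beat rescaling *whatever the market is*? And how much is the restriction on Sharpe ratios worth? We answer both for i.i.d. normal returns, with no distributional approximation.

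Our main result turns the advice of Ledoit and Wolf into a theorem. Let $N\ge2$ and $T\ge N+2$. Every nonzero two-fund rule with finite EU is strictly dominated, in all markets at once, by a feasible nonlinear shrinkage rule. Leverage may be any function of the sample Sharpe ratio, so no refinement of the Kan–Zhou leverage escapes this conclusion. Two-fund rules are exactly the functions of the sample moments that are unaffected by repackaging the assets. Among them, only the rule that never invests is admissible.

Our second result measures the gain. We determine the largest EU that any rule can guarantee across beliefs satisfying a weak form of the Kozak et al. restriction. For $T\ge11$, our upper and lower bounds differ by at most $10/T$ times the known-covariance benchmark. They place no condition on the eigenvalues and allow $N>T$. As $N/T\to1$, an explicit estimator secures one third of the benchmark, whereas nothing can be secured without the restriction.

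Earlier dominance results improve on particular estimators. Haff (1986), Dey and Srinivasan (1991), and Chételat and Wells (2016) improve on constant multiples of the plug-in estimator of $\Sigma^{-1}\mu$ under quadratic losses. Kinkawa and Shinozaki (2010) use Stein-type means to improve on the classical portfolio, and Frahm and Memmel (2010) treat the minimum-variance portfolio. We dominate every nonzero member of an infinite-dimensional class, including those that cannot be improved within it. Another literature optimizes spectral shrinkage asymptotically or by cross-validation (Ledoit and Wolf, 2017; Lolas, 2020; Kelly et al., 2023; Robinson and Latimer, 2025; Lecoiu et al., 2026). Our bounds under ordered Sharpe ratios hold in finite samples, over all covariance matrices, and against all rules.

Several of our tools are classical. Triangular equivariance comes from James and Stein (1961). Giri et al. (1963) applied it to Hotelling's test, and Krishnamoorthy and Gupta (1989) to precision matrices. Averaging triangular estimators over rotations follows Takemura (1984), and our separation argument is in the tradition of Stein (1955). Our explicit estimator combines the random-subspace inverses of Marzetta et al. (2011), who also analyze them with Jensen's inequality. One of our unfavorable beliefs modifies a prior of Kiefer and Schwartz (1965). The main new ingredient is Lemma 2, which shows that no nonzero two-fund rule satisfies the Bayes equations of the triangular problem.

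Section 2 sets out the problem, and Section 3 gives the dominance result. Section 4 derives the guarantees, Section 5 makes the estimator feasible, and Section 6 concludes. All proofs are in the supplementary material.

## 2 Presentation of the problem

### 2.1 Markets and expected utility

Excess returns $r_1,\dots,r_T$ are i.i.d. $\mathcal N(\mu,\Sigma)$ in $\mathbb R^N$, with $N\ge2$ and $\Sigma$ positive definite. We call $(\mu,\Sigma)$ a *market*. Let $\lambda_1\ge\dots\ge\lambda_N$ and $v_1,\dots,v_N$ be the eigenvalues and eigenvectors of $\Sigma$, and put

$$\theta^2_{PC_i}=\frac{(v_i'\mu)^2}{\lambda_i},\qquad \theta^2=\mu'\Sigma^{-1}\mu=\sum_{i=1}^N\theta^2_{PC_i}.$$

A *rule* $\hat w$ is a measurable function of the sample. For risk aversion $\gamma>0$,

$$\mathrm{EU}(\hat w)=\mathbb E\Big[\hat w'\mu-\frac\gamma2\hat w'\Sigma\hat w\Big].$$

We write $\hat\mu$ and $\hat\Sigma=\hat V\operatorname{diag}(\hat\lambda_i)\hat V'$ for the unbiased sample moments.

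### 2.2 Two-fund rules and shrinkage rules

For $T>N$, a *two-fund rule* is

$$\hat w_\phi=\frac{\phi(\hat\theta^2)}{\gamma}\hat\Sigma^{-1}\hat\mu,\qquad \hat\theta^2=\hat\mu'\hat\Sigma^{-1}\hat\mu,\tag{1}$$

where $\phi$ is a Borel function. Examples are the plug-in portfolio, its constant multiples, and the feasible two-fund rule of Kan and Zhou (2007). The nonlinear shrinkage rules of LVV have the form

$$\hat w_\delta=\frac1\gamma\hat V\operatorname{diag}\Big(\frac{1-\delta_i}{\hat\lambda_i}\Big)\hat V'\hat\mu.\tag{2}$$

The intensities $\delta_i$ are *bona fide* if they depend only on the data.

**Remark 1** Replace the assets by $N$ portfolios with returns $Gr_t$, where $G$ is invertible. A function of the sample moments makes the same investment as before if $\hat w(G\hat\mu,G\hat\Sigma G')=G'^{-1}\hat w(\hat\mu,\hat\Sigma)$. Rules (1) have this property, and no others do. To see this, choose $G$ so that the sample moments become $(\hat\theta e_1,I)$. Reflections of the other coordinates then force the portfolio to be a multiple of $e_1$.

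## 3 Shrinkage in arbitrary markets

The following proposition is our main result.

**Proposition 1** *Let $N\ge2$ and $T\ge N+2$. Let $\hat w_\phi$ be a two-fund rule with finite EU, where $\phi$ is not almost everywhere zero. Then there are bona fide intensities $\delta_1,\dots,\delta_N$ and a continuous function $\Gamma:[0,\infty)\to(0,\infty)$ such that*

$$\mathrm{EU}(\hat w_\delta)\ \ge\ \mathrm{EU}(\hat w_\phi)+\Gamma(\theta^2)\qquad\text{for every market }(\mu,\Sigma).\tag{3}$$

*The intensities satisfy $1-\delta_i=\phi(\hat\theta^2)(1+\varepsilon_i)$ with $|\varepsilon_i|\le1/2$. In particular, the shrinkage covariance matrix is positive definite whenever $\phi(\hat\theta^2)>0$.*

The margin in (3) depends on the market only through its maximum Sharpe ratio. It persists when the eigenvalues are arbitrarily dispersed, and when the PC with the lowest variance is the only one that is priced. The result also covers a $\phi$ tuned to the true $\theta$, so knowing the maximum Sharpe ratio does not rescue the sample covariance matrix. The zero rule must be excluded because it is the unique best rule when $\mu=0$.

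**Remark 2** The contrast with testing is sharp. Hotelling's test of $\mu=0$ is also unaffected by repackaging, yet it is admissible (Kiefer and Schwartz, 1965).

**Remark 3** The proof gives no formula for $\delta$ or $\Gamma$, and the margin may be small. Proposition 3 will show that, as $N$ and $T$ grow in proportion, no gain over the optimally scaled sample portfolio can stay bounded away from zero in all markets. A large guaranteed gain needs an economic restriction.

## 4 Shrinkage under ordered Sharpe ratios

### 4.1 Beliefs and guaranteed efficiency

Kozak et al. (2020) express their restriction as a prior on mean returns, and we do likewise. Fix $\bar\theta^2>0$. A *belief* is a distribution $\Pi$ over markets with $\mathbb E_\Pi[\theta^2]=\bar\theta^2$. It is *ordered* if, almost surely,

$$\sum_{i=1}^k\mathbb E_\Pi[\theta^2_{PC_i}\mid\Sigma]\ \ge\ \frac kN\,\mathbb E_\Pi[\theta^2\mid\Sigma],\qquad k=1,\dots,N.\tag{4}$$

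Point masses are allowed, and a market is called ordered if its point mass is. Every market with nonincreasing $\theta^2_{PC_i}$ is ordered, including those in the geometric model of LVV.

If $\Sigma$ were known, the best constant multiple of $\Sigma^{-1}\hat\mu/\gamma$ would use the factor $R$ and earn $U_0$ on average, where

$$R=\frac{\bar\theta^2}{\bar\theta^2+N/T},\qquad U_0=\frac{R\,\bar\theta^2}{2\gamma}.$$

We define the *guaranteed efficiency* as

$$\mathcal G=\sup_{\hat w}\ \inf_\Pi\ \frac{\mathbb E_\Pi[\mathrm{EU}(\hat w)]}{U_0},$$

where the supremum is over all rules. We write $\mathcal G_{\rm all}$ when the infimum is over all beliefs, and $\mathcal G_{\rm ord}$ when it is over ordered beliefs.

### 4.2 Finite-sample guarantee

Let $T\ge11$ and $K=\min(N,T-10)$. For $1\le k\le K$, define

$$\kappa_k=\frac{(T-2)(T-k-2)}{(T-k-1)(T-k-4)},\qquad d_k=\frac1{k\kappa_k-(k-1)\kappa_{k-1}},\qquad \alpha_k=d_k-d_{k+1},$$

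with $d_1=1/\kappa_1$ and $d_{K+1}=0$. When $K=N$, the best constant two-fund rule has efficiency $1/\kappa_N$ under every belief (Kan and Zhou, 2007).

Let $\Phi_k$ be the first $k$ columns of a uniformly distributed $N\times N$ orthogonal matrix $\Phi$. Our estimator of the inverse covariance matrix is

$$\hat H=\sum_{k=1}^K\alpha_k\hat H_k,\qquad \hat H_k=\frac{T-k-2}{T-1}\,\mathbb E_\Phi\big[\Phi_k(\Phi_k'\hat\Sigma\Phi_k)^{-1}\Phi_k'\big].\tag{5}$$

Thus $\hat H\hat\mu/\gamma$ combines sample mean-variance portfolios built on random sets of $k$ funds, with weights that depend only on $N$ and $T$.

**Proposition 2** *Let $N\ge2$, $T\ge11$, and $e_{N,T}=\frac1N\sum_{k=1}^Kd_k$.*

1. *Almost surely, $\hat H$ is positive definite and has the eigenvectors of $\hat\Sigma$.*
2. *For every ordered belief, $\mathbb E_\Pi[\mathrm{EU}(R\hat H\hat\mu/\gamma)]\ge e_{N,T}\,U_0$. If $N\le T-10$, then $e_{N,T}>1/\kappa_N$.*
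3. *The guaranteed efficiency satisfies $e_{N,T}\le\mathcal G_{\rm ord}\le e_{N,T}+10/T$.*

Part 2 holds in particular in each ordered market. When all PCs have the same Sharpe ratio, Proposition 5 of LVV prescribes a common intensity, with efficiency $1/\kappa_N$. For $N\le T-10$, intensities that respond to the sample eigenvalues do strictly better in that case, whatever $\Sigma$ is. Part 3 shows that the guarantee cannot be raised by more than $10/T$ by any method, including one that replaces the sample mean.

### 4.3 Comparison of the two guarantees

The next proposition gives the value of restriction (4) in high dimensions.

**Proposition 3** *Fix $\bar\theta^2>0$, and let $T\to\infty$ with $N/T\to c\in(0,\infty)$. Then*

$$\mathcal G_{\rm all}\to\max(1-c,0),\qquad \mathcal G_{\rm ord}\to\begin{cases}1-c+c^2/3,&c\le1,\\ 1/(3c),&c\ge1.\end{cases}$$

The two limits are close for small $c$ and separate quickly as $c$ approaches one.

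| $c$ | 0.25 | 0.5 | 0.75 | 0.9 | 1 | 2 |
|---|---|---|---|---|---|---|
| All beliefs | 0.750 | 0.500 | 0.250 | 0.100 | 0 | 0 |
| Ordered beliefs | 0.771 | 0.583 | 0.438 | 0.370 | 0.333 | 0.167 |

## 5 Bona fide estimator

The rule in Proposition 2 has one unknown, the scalar $R$. Let $\beta_k=\kappa_k(d_k^2-d_{k+1}^2)$, and let $\hat R$ be the projection onto $[0,1]$ of

$$\frac{\sum_{k}\alpha_k\,(\hat\mu'\hat H_k\hat\mu-k/T)}{\sum_{k}\beta_k\,\hat\mu'\hat H_k\hat\mu}.$$

The rule $\hat w_\star=\hat R\hat H\hat\mu/\gamma$ depends only on the data.

**Proposition 4**

1. *For each $c_0>0$, there is a constant $C$ such that, for $T\ge11$, $N\ge c_0T$, every $\bar\theta^2>0$, and every ordered belief,*
$$\mathbb E_\Pi[\mathrm{EU}(\hat w_\star)]\ \ge\ e_{N,T}\,U_0-\frac{C\,(1+\mathbb E_\Pi[\theta^4])}{\gamma\sqrt T}.$$
2. *Along any sequence of ordered markets with fixed $\theta^2>0$, $T\to\infty$, and $N/T\to c\in(0,1)$,*
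$$\liminf\Big[\mathrm{EU}(\hat w_\star)-\sup_\phi\mathrm{EU}(\hat w_\phi)\Big]\ \ge\ \frac{c^2}{3}\cdot\frac{\theta^4}{2\gamma(\theta^2+c)}.$$

The beliefs that prove the upper bound in Proposition 2 have $\mathbb E_\Pi[\theta^4]\le2\bar\theta^4$. Hence $\hat w_\star$ is asymptotically minimax over ordered beliefs that obey this moment bound, or any larger fixed one, for every $\bar\theta^2$.

## 6 Conclusion

Under i.i.d. normal returns, with $N\ge2$ and $T\ge N+2$, adjusting the leverage of the sample tangency portfolio is never the best response to estimation risk, unless one declines to invest. Some nonlinear shrinkage does better in every market. Without economic restrictions, the gain that can be guaranteed over optimal scaling vanishes in high dimensions. With ordered Sharpe ratios it does not, and a tuning-free estimator collects it.

Three questions remain open. The first is a closed form for the intensities in Proposition 1. The second is whether three-fund rules are also dominated. The third is the extension to the elliptical returns that LVV allow, since our proofs use normality throughout.

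---

# Supplementary Material

Section A fixes notation and proves two lemmas. Section B proves the propositions.

## A Notation and auxiliary results

Put $\xi=\sqrt T\mu$, $X=\sqrt T\hat\mu$, and $W=(T-1)\hat\Sigma$. Then $X\sim\mathcal N(\xi,\Sigma)$ and $W\sim\mathcal W_N(T-1,\Sigma)$ are independent. Let $A=W+XX'=\sum_tr_tr_t'$ and, for $T>N$, let $u=X'A^{-1}X\in(0,1)$.

We rescale rules as $w=\gamma\sqrt T\hat w$, so that

$$\mathcal U(w):=\mathbb E[2w'\xi-w'\Sigma w]=2\gamma T\,\mathrm{EU}(\hat w).$$

Since $u/(1-u)=T\hat\theta^2/(T-1)$, rule (1) becomes $w=\psi(u)A^{-1}X$, with $\psi=(T-1)\phi/(1-u)$. Cholesky factors are lower triangular, and $C$ denotes a constant that may change from line to line.

We use three standard facts about $W\sim\mathcal W_p(n,I)$, $n\ge p$ (see Muirhead, 1982, Chapter 3, and Kan and Zhou, 2007).

- **(W1)** Let $W_{11}$ be a $j\times j$ principal block. Its Schur complement is $\mathcal W_{p-j}(n-j,I)$ and is independent of $(W_{11},W_{12})$. Given $W_{11}$, the columns of $W_{11}^{-1}W_{12}$ are independent $\mathcal N(0,W_{11}^{-1})$.
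- **(W2)** If $n\ge p+2$, then $\mathbb E[W^{-1}]=I/(n-p-1)$. If $n\ge p+4$, then $\mathbb E[W^{-2}]=\frac{n-1}{(n-p)(n-p-1)(n-p-3)}I$.
- **(W3)** The Cholesky factor $Y$ of $W$ has independent entries, with $Y_{ii}^2\sim\chi^2_{n-i+1}$ and standard normal entries below the diagonal.

**Lemma 1** *Let $\Sigma=I$, $\xi=\eta$, $T\ge N+2$, and $C_0=(T-2)/(T-N-1)$. There is a variable $S\sim\chi^2_{T-N}$, independent of $X$, such that $u=|X|^2/Q$ with $Q=|X|^2+S$, and*

$$\mathbb E[A^{-1}X\mid X,S]=\frac XQ,\qquad \mathbb E[|A^{-1}X|^2\mid X,S]=\frac{C_0|X|^2}{Q^2}.\tag{SM1}$$

*Represent $|X|^2$ as $\chi^2_{N+2J}$, where $J$ is Poisson with mean $|\eta|^2/2$. Then $u\mid J\sim\mathrm{Beta}(\frac N2+J,\frac{T-N}2)$ and $\mathbb E[\operatorname{tr}A^{-1}\mid u]\le2C_0$. For bounded $h$,*

$$\mathbb E[h(u)\,\eta'A^{-1}X]=\mathbb E\Big[\frac{2J\,h(u)}{T+2J-2}\Big],\qquad \mathbb E[h(u)|A^{-1}X|^2]=\mathbb E\Big[\frac{C_0\,u\,h(u)}{T+2J-2}\Big].\tag{SM2}$$

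*Proof.* Condition on $X$ and rotate so that $X=|X|e_1$. Let $W_{22}$ be the block of the last $N-1$ coordinates, $S$ its Schur complement, and $b=W_{22}^{-1}W_{21}$. Block inversion gives

$$A^{-1}=\begin{pmatrix}0&0\\0&W_{22}^{-1}\end{pmatrix}+\frac1Q\begin{pmatrix}1\\-b\end{pmatrix}\begin{pmatrix}1\\-b\end{pmatrix}'.$$

By (W1) and (W2), $S$ is independent of $(b,W_{22})$, $\mathbb E[b]=0$, and $\mathbb E|b|^2=\mathbb E\operatorname{tr}W_{22}^{-1}=C_0-1$. This proves (SM1), and it gives $\mathbb E[\operatorname{tr}A^{-1}\mid X,S]=C_0-1+C_0/Q$.

Given $J$, the ratio $u$ has the stated beta law and is independent of $Q\sim\chi^2_{T+2J}$. Hence $\mathbb E[Q^{-1}\mid J,u]=1/(T+2J-2)$, which gives the trace bound and the second identity in (SM2).

For the first identity, replace $\eta$ by $t\eta$ and differentiate $\mathbb E[h(u)/Q]$ at $t=1$. The normal density has score $\eta'X-|\eta|^2$, and the Poisson weights have score $2J-|\eta|^2$. Therefore $\mathbb E[\eta'X\,h(u)/Q]=\mathbb E[2J\,h(u)/Q]$. ∎

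**Lemma 2** *Let $N\ge2$ and $T\ge N+2$, and let $Y$ be the Cholesky factor of a $\mathcal W_N(T,I)$ matrix. Let $\pi$ be a probability measure on $\mathbb R^N$ that is invariant under sign changes of the coordinates. Suppose that*

$$\Lambda(z)=\int(1+|\eta|)\,\mathbb E\big[(1+\operatorname{tr}(YY')^{-1})\,e^{\eta'Yz}\big]\,\pi(d\eta)$$

*is finite on an open ball $\mathcal B$ centered at zero. Define*

$$P(z)=\int\mathbb E[Y^{-1}\eta\,e^{\eta'Yz}]\,\pi(d\eta),\qquad M(z)=\int\mathbb E[Y^{-1}Y'^{-1}e^{\eta'Yz}]\,\pi(d\eta).$$

*If a function $\Psi$ satisfies $P(z)=\Psi(|z|^2)M(z)z$ on $\mathcal B\setminus\{0\}$, then $\Psi(|z|^2)=0$ there.*

*Proof.* The functions $P$ and $M$ are absolutely convergent Laplace transforms on $\mathcal B$. They are therefore real analytic and may be differentiated under the integrals.

*Step 1: Reduction to two coordinates.* Take $z=(0,\dots,0,x,y)'$ and $m=T-N+1\ge3$. Write $(a,b)$ for the last two coordinates of $\eta$. By (W3), the last $2\times2$ block of $Y$ is

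$$Y_{22}=\begin{pmatrix}\rho_1&0\\ g&\rho_2\end{pmatrix},\qquad \rho_1^2\sim\chi^2_{m+1},\quad\rho_2^2\sim\chi^2_m,\quad g\sim\mathcal N(0,1),$$

and $\eta'Yz=a\rho_1x+bgx+b\rho_2y$.

The last two rows of $Y^{-1}$ are $Y_{22}^{-1}(-Y_{21}Y_{11}^{-1},\,I_2)$. We integrate out $Y_{21}$ and $Y_{11}$, which do not enter the exponent. The last two coordinates of $Y^{-1}\eta$ and of $Y^{-1}Y'^{-1}z$ become, respectively,

$$\begin{pmatrix}a/\rho_1\\ (b-ga/\rho_1)/\rho_2\end{pmatrix}\quad\text{and}\quad C_1\begin{pmatrix}(x-gy/\rho_2)/\rho_1^2\\ y/\rho_2^2-g(x-gy/\rho_2)/(\rho_1^2\rho_2)\end{pmatrix}.$$

Here $C_1=1+\mathbb E\operatorname{tr}(Y_{11}Y_{11}')^{-1}$, with $C_1=1$ if $N=2$.

Define $h_1(x)=\mathbb E[\cosh(a\rho_1x)/\rho_1^2]$ and $h_2(y)=\mathbb E[\cosh(b\rho_2y)/\rho_2^2]$. The recursion for chi-square moments gives

$$\mathbb E\cosh(a\rho_1x)=(m-1)h_1+xh_1',\qquad \mathbb E\cosh(b\rho_2y)=(m-2)h_2+yh_2'.$$

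Put $s=x^2/2$, $t=y^2/2$, and $\mathsf D=\partial_s-\partial_t$, and let $\langle\cdot\rangle$ denote the average under $\pi$. Set

$$\begin{aligned}F&=(m-1)(m-2)\big\langle e^{b^2s}h_1h_2\big\rangle,\\ F_1&=\big\langle e^{b^2s}\,(\partial_sh_1)\,\mathbb E\cosh(b\rho_2y)\big\rangle,\\ F_2&=(m-1)\big\langle e^{b^2s}h_1\,\partial_th_2\big\rangle.\end{aligned}$$

Under the weight $e^{bgx}$, whose mean is $e^{b^2s}$, the variable $g$ has mean $bx$ and second moment $1+b^2x^2$. Integrating out $g$ and averaging over the signs of $a$ and $b$ gives

$$P_{N-1}=xF_1,\qquad P_N=yF_2,$$

$$(Mz)_{N-1}=\frac{C_1\,xF}{m-1},\qquad (Mz)_N=\frac{C_1\,y\,(m+2s\mathsf D)F}{(m-1)(m-2)}.$$

With $\Psi_1=C_1\Psi/(m-1)$, the hypothesis reads

$$F_1=\Psi_1F,\qquad (m-2)F_2=\Psi_1\,(m+2s\mathsf D)F.$$

The functions $F,F_1,F_2$ are convergent power series in $(s,t)$ near zero, and $F(0)=1$. Thus $\Psi_1=F_1/F$ is also such a series. It depends only on $s+t$, so $\mathsf D\Psi_1=0$. Consequently,

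$$(m-2)F_2=(m+2s\mathsf D)F_1.\tag{SM3}$$

*Step 2: The moments of $\pi$.* Let $\pi_{jk}=\langle a^{2j}b^{2k}\rangle/[(2j-1)!!\,(2k-1)!!]$, with $(-1)!!=1$. Expanding the hyperbolic cosines gives the following derivatives $\partial_s^i\partial_t^k$ at zero.

| $(i,k)$ | $F$ | $F_1$ | $F_2$ |
|---|---|---|---|
| $(0,0)$ | $1$ | $\pi_{10}$ | $\pi_{01}$ |
| $(0,1)$ | $(m-2)\pi_{01}$ | $m\pi_{11}$ | $m\pi_{02}$ |
| $(1,0)$ | $(m-1)\pi_{10}+\pi_{01}$ | $(m+1)\pi_{20}+\pi_{11}$ | $(m-1)\pi_{11}+3\pi_{02}$ |
| $(0,2)$ | $m(m-2)\pi_{02}$ | $m(m+2)\pi_{12}$ | $m(m+2)\pi_{03}$ |
| $(1,1)$ | $(m-2)[(m-1)\pi_{11}+3\pi_{02}]$ | $m(m+1)\pi_{21}+3m\pi_{12}$ | $m(m-1)\pi_{12}+5m\pi_{03}$ |
| $(2,0)$ | $(m^2-1)\pi_{20}+2(m-1)\pi_{11}+3\pi_{02}$ | $(m+1)(m+3)\pi_{30}+2(m+1)\pi_{21}+3\pi_{12}$ | $(m^2-1)\pi_{21}+6(m-1)\pi_{12}+15\pi_{03}$ |

In terms of these derivatives, (SM3) says

$$(m-2)F_2^{(i,k)}=(m+2i)F_1^{(i,k)}-2iF_1^{(i-1,k+1)}.$$

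Taken in the order of the table, equation $(i,k)$ determines $\pi_{i+1,k}$. With $q_k=\pi_{0k}$, the solution is

$$\pi_{jk}=\frac{m-2}{m+2j-2}\,q_{j+k},\qquad j+k\le3.$$

*Step 3: Incompatibility.* Let $\tilde F=mF_1/(m-2)$. Substituting these moments into the table gives the following values at zero.

| | value | $\partial_t$ | $\mathsf D$ | $\mathsf D^2$ | $\partial_t\mathsf D$ |
|---|---|---|---|---|---|
| $\tilde F$ | $q_1$ | $mq_2$ | $\frac{2q_2}{m+2}$ | $\frac{24q_3}{(m+2)(m+4)}$ | $\frac{2mq_3}{m+2}$ |
| $F$ | $1$ | $(m-2)q_1$ | $\frac{2q_1}{m}$ | $\frac{24q_2}{m(m+2)}$ | $\frac{2(m-2)q_2}{m}$ |

We have $\tilde F=\tilde\Psi F$, where $\mathsf D\tilde\Psi=0$ and $\tilde\Psi(0)=q_1$. Applying $\mathsf D$ and $\mathsf D^2$ yields

$$q_2=\frac{m+2}{m}\,q_1^2,\qquad q_3=\frac{(m+2)(m+4)}{m^2}\,q_1^3.$$

Applying $\partial_t$ yields $\partial_t\tilde\Psi(0)=mq_2-(m-2)q_1^2=4q_1^2$. Finally, we apply $\partial_t\mathsf D$ and multiply by $m^2/2$, which gives

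$$(m^2+4m)\,q_1^3=(m^2+4m-4)\,q_1^3.$$

Hence $q_1=0$, so $b=0$ almost surely under $\pi$. It follows that $P_N(ye_N)=0$ whenever $ye_N\in\mathcal B$. Since $M_{NN}>0$, the hypothesis forces $\Psi(y^2)=0$ for all such $y\ne0$. ∎

## B Proofs of theoretical results

### Proof of Proposition 1

Let $w=\psi(u)A^{-1}X$. Choose a Borel set $E\subset(0,1)$ of positive measure, with $\sup E<1$, on which $|\psi|$ is bounded and bounded away from zero. Choose $r_1<r_2$ such that both $E_1=E\cap(0,r_1)$ and $E\cap(r_2,1)$ have positive measure. Constants in this proof do not depend on the market.

*Step 1: A space of perturbations.* Let $B$ be the Cholesky factor of $A$ and $z=B^{-1}X$, so that $|z|^2=u$. Let $\mathcal L$ be the linear span of the rules

$$g_0=1_E(u)\,B'^{-1}z=1_E(u)A^{-1}X,\qquad g_p=1_{E_1}(u)\,B'^{-1}p(z),$$

where $p$ ranges over the polynomial maps of $\mathbb R^N$ into itself. For $g\in\mathcal L$,

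$$\mathcal U(w+\varepsilon g)=\mathcal U(w)+2\varepsilon\,G_g-\varepsilon^2\,\mathbb E[g'\Sigma g],\qquad G_g=\mathbb E[g'(\xi-\Sigma w)].\tag{SM4}$$

Let $L$ be the Cholesky factor of $\Sigma$. Replacing $r_t$ by $L^{-1}r_t$ replaces $B$ by $L^{-1}B$ and leaves $z$ unchanged. So $G_g$ and $\mathbb E[g'\Sigma g]$ depend only on $\eta=L^{-1}\xi$, and we may compute them with $\Sigma=I$.

Put $\omega(\eta)=\mathbb P(u\in E)$. This is a positive continuous function of $|\eta|^2=T\theta^2$. The trace bound in Lemma 1 gives

$$\mathbb E[g'\Sigma g]\le C_g\,\omega(\eta),\qquad |G_{g_p}(\eta)|\le C_p(1+|\eta|)\,\mathbb P(u<r_1).\tag{SM5}$$

Each $G_g$ is continuous in $\eta$, being an everywhere finite expectation in an exponential family.

*Step 2: Behavior as $|\eta|\to\infty$.* Let $a_j=\mathbb P(u\in E\mid J=j)>0$ and $b_j=\mathbb P(u<r_1\mid J=j)$. For each fixed $j$,

$$\mathbb P(J\le j\mid u\in E)\le\frac{\mathbb P(J\le j)}{a_{j+1}\,\mathbb P(J=j+1)}\to0.$$

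Thus $J\to\infty$ in probability given $u\in E$. By (SM2),

$$\frac{G_{g_0}(\eta)}{\omega(\eta)}=\mathbb E\Big[\frac{2J-C_0u\psi(u)}{T+2J-2}\ \Big|\ u\in E\Big]\to1.\tag{SM6}$$

Let $n_j$ be the beta function at $(\frac N2+j,\frac{T-N}2)$, which decreases in $j$. Then $b_j\le Cr_1^j/n_j$ and $a_j\ge r_2^j/(Cn_j)$. Hence $b_j+jb_{j-1}\le C(1+j)(r_1/r_2)^ja_j$. The Poisson identity $\frac{|\eta|^2}2\mathbb E[b_J]=\mathbb E[Jb_{J-1}]$ now gives

$$\frac{(1+|\eta|^2/2)\,\mathbb P(u<r_1)}{\omega(\eta)}\le C\,\mathbb E\big[(1+J)(r_1/r_2)^J\mid u\in E\big]\to0.\tag{SM7}$$

By (SM5), $G_{g_p}/\omega\to0$. Every $G_g/\omega$ therefore extends continuously to the compact space $\mathbb R^N\cup\{\infty\}$.

*Step 3: Some $g\in\mathcal L$ has $G_g\ge\omega$ everywhere.* Suppose not. By compactness and scaling, the linear space $\{G_g/\omega\}$ then misses the open convex cone of strictly positive continuous functions on $\mathbb R^N\cup\{\infty\}$. By the Hahn–Banach and Riesz theorems, some probability measure $\nu$ on this compact space integrates every $G_g/\omega$ to zero.

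By (SM6), $\nu$ is not concentrated at infinity. Define a nonzero measure on $\mathbb R^N$ by

$$\pi(d\eta)=e^{-|\eta|^2/2}\,\omega(\eta)^{-1}\,\nu(d\eta).$$

It is finite because $\omega\ge a_0e^{-|\eta|^2/2}$.

When $\Sigma=I$ and $\eta=0$, the QR decomposition of the Gaussian data matrix shows that $B$ and $z$ are independent. Moreover, $B$ is distributed as $Y$ in Lemma 2, and $z$ is distributed as $N$ coordinates of a uniform unit vector in $\mathbb R^T$. In particular, $z$ has a positive density $f_0$ on the open unit ball. The likelihood ratio of $\eta$ against zero is $\exp(\eta'Bz-|\eta|^2/2)$.

Define $\Lambda$, $P$, and $M$ from $\pi$ as in Lemma 2, and let $\mathcal B=\{|z|^2<r_1\}$. By Lemma 1 and (SM7),

$$\int_{\mathcal B}\Lambda f_0\,dz\le C\int_{\mathbb R^N}\frac{(1+|\eta|)\,\mathbb P(u<r_1)}{\omega(\eta)}\,\nu(d\eta)<\infty.$$

Since $\Lambda$ is convex, it is finite on all of $\mathcal B$. Hence $P$ and $M$ are analytic there. Because $G_{g_p}/\omega$ vanishes at infinity, Fubini's theorem gives, for every polynomial map $p$,

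$$0=\int_{\mathbb R^N}\frac{G_{g_p}}\omega\,d\nu=\int_{|z|^2\in E_1}p(z)'\big[P(z)-\psi(|z|^2)M(z)z\big]f_0(z)\,dz.$$

An integrable function of bounded support that is orthogonal to all polynomials vanishes almost everywhere. Therefore

$$P(z)=\psi(|z|^2)M(z)z\quad\text{for almost all $z$ with }|z|^2\in E_1.\tag{SM8}$$

For a diagonal sign matrix $\Delta$, the matrices $\Delta Y\Delta$ and $Y$ have the same law. Pushing $\pi$ forward by $\Delta$ thus turns $P(z)$ into $\Delta P(\Delta z)$ and $M(z)$ into $\Delta M(\Delta z)\Delta$, which preserves (SM8). After averaging over $\Delta$ and normalizing, we may assume that $\pi$ is a sign-invariant probability measure.

The matrix $M(z)$ is positive definite, so $\chi(z)=z'P(z)/(z'M(z)z)$ is analytic on the connected set $\mathcal B\setminus\{0\}$. Consider the analytic functions $P(z)-\chi(z)M(z)z$ and, for each orthogonal $O$, $\chi(Oz)-\chi(z)$. By (SM8), each vanishes on a set of positive measure, and hence identically.

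So $\chi$ is a function of $|z|^2$, and Lemma 2 gives $\chi\equiv0$. By (SM8), $\psi=0$ almost everywhere on $E_1$. This contradicts the choice of $E$.

*Step 4: Conversion to eigenvalue shrinkage.* Take $g$ from Step 3, regarded as a function of $(X,W)$, and average it over the orthogonal group:

$$\bar g(X,W)=\int O'g(OX,OWO')\,dO.$$

Rotating the market preserves $\theta^2$, and $w$ is rotation equivariant. Hence $G_{\bar g}\ge\omega$. By Jensen's inequality and (SM5), $\mathbb E[\bar g'\Sigma\bar g]\le C_g\omega$. For $0<\varepsilon\le1/C_g$, the expansion (SM4) applied to $\bar g$ gives

$$\mathcal U(w+\varepsilon\bar g)\ge\mathcal U(w)+\varepsilon\omega.$$

This is (3), with $\Gamma=\varepsilon\omega/(2\gamma T)$.

It remains to show that this rule has the form (2). The rule $g$ is a sum of two terms, each a rotation-invariant indicator times $f=B'^{-1}p(z)$ for a polynomial map $p$.

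Let $B_0$ be the Cholesky factor of $W$ and $y=B_0^{-1}X$. Then $B$ is $B_0$ times the Cholesky factor of $I+yy'$. So $f=B_0'^{-1}\tilde p(y)$ for a fixed smooth map $\tilde p$. The set $\{u\le\sup E\}$ is a bounded ball in $y$, and the Jacobian of $\tilde p$ is bounded on it.

Let $v$ be a unit eigenvector of $W$ with eigenvalue $l$, and let $\bar f$ be the rotation average of $f$. On $\{u\le\sup E\}$, the derivative of $v'\bar f$ in $X$ along $v$ is at most $Cv'W^{-1}v=C/l$ in absolute value. Equivariance under the reflection $I-2vv'$ shows that $v'\bar f=0$ when $v'X=0$. Also, $u$ does not increase on the segment from $X$ to $X-vv'X$. Integrating along this segment gives $|v'\bar f|\le C|v'X|/l$.

Therefore $\bar g=\hat V\operatorname{diag}(h_i/\hat\lambda_i)\hat V'X$, where the $h_i$ are functions of the data with $|h_i|\le C1_E(u)$. The new rule is (2) with $1-\delta_i=\phi(\hat\theta^2)+\varepsilon h_i$. Since $|\phi|$ is bounded away from zero when $u\in E$, a small enough $\varepsilon$ gives $|\varepsilon_i|\le1/2$. ∎

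### Proof of Proposition 2

Partial fractions give

$$\kappa_k=\frac{T-2}3\Big[\frac1{T-k-1}+\frac2{T-k-4}\Big],$$

$$\frac1{d_k}=\frac{T-2}3\Big[\frac{T-1}{(T-k)(T-k-1)}+\frac{2(T-4)}{(T-k-3)(T-k-4)}\Big].$$

Thus $\kappa_k$ increases, $d_k$ strictly decreases, and

$$\Big(\frac{T-k-4}{T}\Big)^2\le d_k\le\frac1{\kappa_k}\le\frac{T-k}T.\tag{SM9}$$

With $\beta_k=\kappa_k(d_k^2-d_{k+1}^2)$ and $D=\sum_kd_k$, these bounds and summation by parts give

$$0<\beta_k\le2\alpha_k,\qquad \sum_kk\alpha_k=\sum_kk\beta_k=D.\tag{SM10}$$

**Part 1.** By (W2), $\hat H_k$ has finite expectation, so it is almost surely finite. It is positive definite because $\Phi_k'v\ne0$ almost surely for each $v\ne0$. It commutes with every reflection that commutes with $\hat\Sigma$, so it has the eigenvectors of $\hat\Sigma$. Since $\alpha_k>0$, the same holds for $\hat H$.

**Part 2.** Fix $\Phi$ and define

$$p_k=(T-k-2)\,\Phi_k(\Phi_k'W\Phi_k)^{-1}\Phi_k'X,\qquad \zeta_k=\xi'\Phi_k(\Phi_k'\Sigma\Phi_k)^{-1}\Phi_k'\xi.$$

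We claim that

$$\mathbb E[p_k'\xi]=\zeta_k,\qquad \mathbb E[p_j'\Sigma p_k]=\kappa_j(\zeta_j+j)\quad\text{for }j\le k.\tag{SM11}$$

A rotation followed by a lower triangular change of basis reduces the claim to $\Phi=\Sigma=I$. The first identity and the case $j=k$ then follow from (W2).

For $j<k$, let $W_j$ and $W_k$ be the leading blocks of $W$. By block inversion, (W1), and (W2), the first $j$ rows of $\mathbb E[W_k^{-1}\mid W_j]$ are

$$\Big(\Big[1+\frac{k-j}{T-k-2}\Big]W_j^{-1},\ 0\Big)=\frac{T-j-2}{T-k-2}\,\big(W_j^{-1},\ 0\big).$$

Hence $\mathbb E[p_j'p_k]=\mathbb E|p_j|^2$, which proves (SM11).

Put $\bar\zeta_k=\mathbb E_\Phi\zeta_k$. We have $\hat HX=\mathbb E_\Phi\sum_k\alpha_kp_k$. By Jensen's inequality and (SM11), for every market and every constant $r\in[0,1]$,

$$\mathcal U(r\hat HX)\ge2r\bar a-r^2\bar b,\qquad \bar a=\sum_k\alpha_k\bar\zeta_k,\quad \bar b=\sum_k\beta_k(\bar\zeta_k+k).\tag{SM12}$$

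By (SM10), the right side is nondecreasing in each $\bar\zeta_k$.

We next bound $\bar\zeta_k$. In the eigenbasis of $\Sigma$, the span of $\Phi_k$ has the law of the column span of an $N\times k$ standard Gaussian matrix with rows $g_i'$. Changing the signs of rows removes the cross terms, so

$$\bar\zeta_k=T\sum_i\ell_i\,\theta^2_{PC_i},\qquad \ell_i=\mathbb E\Big[g_i'\Big(\sum_l\frac{\lambda_l}{\lambda_i}g_lg_l'\Big)^{-1}g_i\Big],\qquad\sum_i\ell_i=k.$$

The weight $\ell_i$ is nondecreasing in $\lambda_i$ and nonincreasing in the other eigenvalues. If $\lambda_i\ge\lambda_j$, exchanging these two values cannot increase $\ell_i$, and by symmetry it turns $\ell_i$ into $\ell_j$. Hence $\ell_1\ge\dots\ge\ell_N$.

Summation by parts and (4) now give $\mathbb E_\Pi\bar\zeta_k\ge sk$, where $s=T\bar\theta^2/N$. Taking $r=R=s/(1+s)$ in (SM12) and using (SM10),

$$\mathbb E_\Pi[2R\bar a-R^2\bar b]\ge D\,[2Rs-R^2(1+s)]=\frac{Ds^2}{1+s}=2\gamma T\,e_{N,T}\,U_0.\tag{SM13}$$

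If $K=N$, the distinct numbers $1/d_k$ have average $\kappa_N$. The inequality between arithmetic and harmonic means gives $e_{N,T}>1/\kappa_N$.

**Part 3.** The lower bound is Part 2. For the upper bound, let $\xi\mid\Sigma\sim\mathcal N(0,s\Sigma)$. This belief is ordered whatever the law of $\Sigma$.

An orthogonal transformation of the sample produces $X$ and $T-1$ further independent $\mathcal N(0,\Sigma)$ vectors. Stack these vectors and $X/\sqrt{1+s}$ as the rows of a $T\times N$ matrix $Z$. Given $\Sigma$, the rows are i.i.d. $\mathcal N(0,\Sigma)$, and $\mathbb E[\xi\mid\Sigma,Z]=RX$.

Let $\bar\Sigma=\mathbb E[\Sigma\mid Z]$, which is finite for the law chosen below. We maximize the conditional utility given $Z$ and use the exchangeability of the rows. For every rule,

$$\mathbb E_\Pi\mathcal U(w)\le R^2\,\mathbb E[X'\bar\Sigma^{-1}X]=\frac{s^2}{1+s}\cdot\frac1T\,\mathbb E\operatorname{tr}(Z\bar\Sigma^{-1}Z').\tag{SM14}$$

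Let $Z_k$ be column $k$ of $Z$, and let $Z_{<k}$ collect the earlier columns. We specify $\Sigma$ through the regressions

$$Z_k=Z_{<k}b_k+\text{standard normal noise},$$

with independent $b_k\sim\mathcal N(0,\tau_k^2I_{k-1})$. Given $Z$, the $b_k$ remain independent and normal. Their covariances and means are

$$\Omega_k=(Z_{<k}'Z_{<k}+\tau_k^{-2}I)^{-1},\qquad \bar b_k=\Omega_kZ_{<k}'Z_k.$$

Let $\Sigma_{<k}$ be the leading block of $\Sigma$ of size $k-1$, which depends only on the earlier coefficients. The next column of $\Sigma$ begins with $\Sigma_{<k}b_k$, and $\Sigma_{kk}=1+b_k'\Sigma_{<k}b_k$. Hence the successive regression coefficients of $\bar\Sigma$ are the $\bar b_k$, and its successive Schur complements are

$$\sigma_k=1+\operatorname{tr}(\bar\Sigma_{<k}\Omega_k)\ge1.$$

Each $\sigma_k$ is a function of $Z_{<k}$. Given $Z_{<k}$, the residual $Z_k-Z_{<k}\bar b_k$ is centered with covariance $(I_T+\tau_k^2Z_{<k}Z_{<k}')^{-1}$. Therefore

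$$\mathbb E\operatorname{tr}(Z\bar\Sigma^{-1}Z')=\sum_{k=1}^N\mathbb E\Big[\frac{\operatorname{tr}(I_T+\tau_k^2Z_{<k}Z_{<k}')^{-1}}{\sigma_k}\Big].\tag{SM15}$$

Fix $\epsilon>0$. The law of $Z_{<k}$ does not involve $\tau_k,\dots,\tau_N$. We can therefore choose $\tau_2,\dots,\tau_N$ in turn so that, with probability at least $1-\epsilon$, all nonzero eigenvalues of all the matrices $\tau_k^2Z_{<k}'Z_{<k}$ exceed $1/\epsilon$. Off this event, each ratio in (SM15) is at most $T$. On it, the numerator is at most $(T-k+1)_++T\epsilon$, and for $k\le T$ we have $\Omega_k\succeq(Z_{<k}'Z_{<k})^{-1}/(1+\epsilon)$.

For $j\le\min(N,T)$, let $S_j$ be the successive Schur complements of $Z'Z$. They are independent $\chi^2_{T-j+1}$ variables. The trace $\operatorname{tr}[\bar\Sigma_{<k}(Z_{<k}'Z_{<k})^{-1}]$ is the squared Frobenius norm of a quotient of Cholesky factors. Keeping only the diagonal entries bounds it below by $\sum_{j<k}\sigma_j/S_j$. By induction, on the event above,

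$$\sigma_k\ge(1+\epsilon)^{-k}\prod_{j<k}(1+1/S_j),\qquad k\le\min(N,T).$$

By Jensen's inequality,

$$\mathbb E\prod_{j<k}\frac{S_j}{1+S_j}\le\prod_{j<k}\frac{T-j+1}{T-j+2}=\frac{T-k+2}{T+1}.$$

Inserting these bounds into (SM14) and (SM15) and letting $\epsilon\to0$ gives

$$\mathcal G_{\rm ord}\le\frac1N\sum_{k=1}^{\min(N,T)}\bar d_k,\qquad \bar d_k=\frac{(T-k+1)(T-k+2)}{T(T+1)}.\tag{SM16}$$

To compare the two bounds, put $j=T-k$. For $k\le K$, we have $\bar d_k\le\frac{j+2}{T}\cdot\frac{j+1}{T+1}$. The partial fraction formula gives $d_k\ge\frac{j-4}{T-2}\cdot\frac{j-3}{T-3}$. All four factors lie in $[0,1]$, and corresponding factors differ by at most $6/T$ and $4/T$. Hence $\bar d_k-d_k\le10/T$. For $K<k\le\min(N,T)$, we have $j\le9$, so $\bar d_k\le110/(T(T+1))\le10/T$. Thus $\mathcal G_{\rm ord}\le e_{N,T}+10/T$. ∎

### Proof of Proposition 3

By (SM9), (SM13), and (SM16), $\mathcal G_{\rm ord}\to c^{-1}\int_0^{\min(c,1)}(1-x)^2dx$. This is the stated limit.

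Now consider $\mathcal G_{\rm all}$, first for $c<1$. By (SM11), the two-fund rule $Rp_N/\kappa_N$ has efficiency $1/\kappa_N\to1-c$ under every belief.

For the upper bound, take a constant $b>0$ and a random vector $a\in\mathbb R^N$, and put

$$\rho^2=1+|a|^2,\qquad t=1-\rho^{-2},\qquad \Sigma=I-\frac{aa'}{\rho^2},\qquad \xi=\frac{b\,a}{\rho^2}.$$

Then $\Sigma^{-1}=I+aa'$, $\Sigma^{-1}\xi=ba$, and $T\theta^2=b^2t$. Give $a$ the density proportional to $\rho^{2-T}e^{b^2t/2}$. For $T>N+2$ this is proper, and $t$ has density proportional to

$$t^{N/2-1}(1-t)^{(T-N)/2-2}e^{b^2t/2}.$$

The mean of $t$ is at least $N/(T-2)$, its value at $b=0$. By continuity we can choose $b$ with $b^2\mathbb E[t]=T\bar\theta^2$, and $b^2/T$ then stays bounded.

Take any subsequence on which $b^2/T\to\beta$. By Laplace's method, $t$ converges in probability to the maximizer $t_*$ of the strictly concave function $\beta t+c\log t+(1-c)\log(1-t)$. The first-order condition and $\beta t_*=\bar\theta^2$ give

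$$t_*=\frac{\bar\theta^2+c}{\bar\theta^2+1},\qquad\beta=\frac{\bar\theta^2}{t_*}.$$

These limits therefore hold along the whole sequence.

The likelihood is proportional to $\rho^T\exp(-a'Aa/2+ba'X-b^2t/2)$. So the posterior of $a$ is $\mathcal N(\bar m,A^{-1})$ reweighted by $\rho^2$, where $\bar m=bA^{-1}X$. With $h=1+|\bar m|^2+\operatorname{tr}A^{-1}$, the posterior means are

$$\bar\xi=\frac{b\bar m}h,\qquad \bar\Sigma=\frac{hI-\bar m\bar m'-A^{-1}}h,\qquad \mathbb E[1-t\mid\text{data}]=\frac1h.$$

Every rule satisfies $\mathbb E_\Pi\mathcal U(w)\le\mathbb E[\bar\xi'\bar\Sigma^{-1}\bar\xi]$. Since $A^{-1}\preceq\|A^{-1}\|I$,

$$\bar\xi'\bar\Sigma^{-1}\bar\xi\le b^2\,\frac{1-(1+\operatorname{tr}A^{-1})/h}{1+\operatorname{tr}A^{-1}-\|A^{-1}\|}\le b^2.\tag{SM17}$$

We now take limits in probability. First, $1/h\to1-t_*$, because $t\to t_*$ in $L^1$.

Next, write $W=\Sigma^{1/2}W_0\Sigma^{1/2}$ with $W_0\sim\mathcal W_N(T-1,I)$. By (W2), $\mathbb E\operatorname{tr}W_0^{-2}\to0$, so $\|W_0^{-1}\|\to0$. Each diagonal entry of $W_0^{-1}$ is distributed as $1/\chi^2_{T-N}$, so $\operatorname{tr}W_0^{-1}\to c/(1-c)$.

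Finally, $\rho$ is bounded in probability, and

$$\|A^{-1}\|\le\|W^{-1}\|\le\rho^2\|W_0^{-1}\|,\qquad \operatorname{tr}W^{-1}=\operatorname{tr}W_0^{-1}+a'W_0^{-1}a.$$

The matrix $W^{-1}-A^{-1}$ has rank one and lies between $0$ and $W^{-1}$. Hence $\|A^{-1}\|\to0$ and $1+\operatorname{tr}A^{-1}\to1/(1-c)$. Bounded convergence in (SM17) gives

$$\limsup\ \sup_w\frac{\mathbb E_\Pi\mathcal U(w)}T\le\beta(t_*-c)=(1-c)\frac{\bar\theta^4}{\bar\theta^2+c}.$$

This proves that $\mathcal G_{\rm all}\to1-c$.

For $c\ge1$, fix $c'<1$. Use the preceding belief on the first $\lfloor c'T\rfloor$ assets, and make the other returns independent standard normals. The extra assets carry no information, and holding them only adds variance. The last bound therefore holds with $c'$ in place of $c$. Letting $c'\uparrow1$ gives $\limsup\mathcal G_{\rm all}\le0$, and the zero rule attains zero. ∎

### Proof of Proposition 4

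**Part 1.** Fix a market, and write $|w|_\Sigma^2=w'\Sigma w$. Constants depend only on $c_0$. Given $\Phi$, the block decomposition used in Lemma 1, applied in dimension $k$, gives

$$X'p_k\overset d=\frac{(T-k-2)\,\chi^2_k(\zeta_k)}{\chi^2_{T-k}},\qquad |p_k|_\Sigma^2\overset d=\frac{(T-k-2)^2\,\chi^2_k(\zeta_k)}{(\chi^2_{T-k})^2}\Big(1+\frac{\chi^2_{k-1}}{\chi^2_{T-k+1}}\Big).$$

The chi-square variables in each expression are independent, and $\zeta_k\le T\theta^2$ is a noncentrality parameter. Since $T-k\ge10$, their moments yield

$$\|X'p_k-\zeta_k-k\|_{L^2}\le\frac{CT(1+\theta^2)}{\sqrt{T-k}},\qquad \big\||p_k|_\Sigma\big\|_{L^4}\le\frac{CT\sqrt{1+\theta^2}}{\sqrt{T-k}}.$$

Summation by parts and $d_k\le(T-k)/T$ give $\sum_k\alpha_k/\sqrt{T-k}\le C/\sqrt T$.

Let $\hat a=\sum_k\alpha_k(X'\hat H_kX-k)$ and $\hat b=\sum_k\beta_kX'\hat H_kX$. By Minkowski's inequality over $\Phi$ and $k$, and by $\beta_k\le2\alpha_k$,

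$$\|\hat a-\bar a\|_{L^2}+\|\hat b-\bar b\|_{L^2}\le C\sqrt T(1+\theta^2),\qquad \big\||\hat HX|_\Sigma\big\|_{L^4}\le C\sqrt{T(1+\theta^2)}.$$

The scalar $\hat R$ maximizes $2r\hat a-r^2\hat b$ on $[0,1]$. Let $R_*$ maximize $2r\bar a-r^2\bar b$ there. Adding the two first-order inequalities gives

$$|\hat R-R_*|\le\frac{|\hat a-\bar a|+|\hat b-\bar b|}{\bar b}.$$

By (SM9), (SM10), and $N\ge c_0T$, we have $\bar b\ge D\ge T/C$. The Cauchy–Schwarz inequality then gives

$$\begin{aligned}|\mathcal U(\hat R\hat HX)-\mathcal U(R_*\hat HX)|&\le2\,\mathbb E\Big[|\hat R-R_*|\big(\sqrt T\,\theta\,|\hat HX|_\Sigma+|\hat HX|_\Sigma^2\big)\Big]\\&\le C\sqrt T(1+\theta^2)^2.\end{aligned}$$

By (SM12) and the definition of $R_*$, we have $\mathcal U(R_*\hat HX)\ge2R\bar a-R^2\bar b$ in every market. Integrating over $\Pi$, using (SM13), and dividing by $2\gamma T$ proves Part 1.

**Part 2.** The EU of a two-fund rule is unchanged by repackaging, so we may compute it with $\Sigma=I$ and $|\eta|^2=T\theta^2$. Given $(X,S)$, the multiplier $\psi(u)$ is a constant. Maximizing over this constant in (SM1) gives

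$$\sup_\phi2\gamma T\,\mathrm{EU}(\hat w_\phi)\le\mathbb E\Big[\frac{(\eta'X)^2}{C_0|X|^2}\Big].$$

We have $1/C_0\to1-c$, and in probability $\eta'X/T\to\theta^2$ and $|X|^2/T\to\theta^2+c$. The integrand is at most $T\theta^2$, so

$$\limsup\ \sup_\phi\mathrm{EU}(\hat w_\phi)\le(1-c)\frac{\theta^4}{2\gamma(\theta^2+c)}.$$

Part 1, applied to point masses, gives

$$\liminf\mathrm{EU}(\hat w_\star)\ge\Big(1-c+\frac{c^2}3\Big)\frac{\theta^4}{2\gamma(\theta^2+c)}.$$

Subtracting the two bounds proves Part 2. ∎
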